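# Buying Data of Unknown Quality: A Short Proof of Near-Truthful Reporting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Wainwright and Bates (2026) study a second-score auction for data in which the winner is paid only if its claimed quality passes a statistical test. Their main theorem assumes bounded types and reports and a uniformly consistent test statistic. It states that a seller whose type lies below the upper boundary has a near-truthful report that is individually rational and asymptotically optimal as the sample size grows. We give a shorter, self-contained proof under the same assumptions. The near-truthful report is exactly the break-even bid of a pessimistic seller, and that seller's profit bounds the utility of this report from below and, up to an explicit error, the utility of every report from above. The bound holds in finite samples whenever the report is feasible. The argument also covers error rates slower than the parametric one, a case that the original paper anticipates without proof.

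## 1 Introduction

A buyer of data can often assess its quality only after delivery, and then only with statistical error. Hu, Wainwright and Bates (2026), henceforth HWB, address this problem with an auction. Each seller announces a price and a quality, and the seller offering the cheapest unit of information wins. Payment is set by the runner-up and is withheld if the delivered data fail a test of the quality claim.

Since an honest seller can fail the test, exact truthfulness is lost. The main theorem of HWB shows that little is lost in large samples: it is approximately optimal to claim slightly worse quality than the truth and to add a small markup to the cost. With a perfect test, optimality would follow from the familiar argument for second-price auctions. This suggests a question: *Can that argument be applied directly to the noisy mechanism?*

### 1.1 Our contributions

We show that it can. Throughout, types and reports are bounded and the test statistic is uniformly consistent, as in HWB.

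First, we give a short proof of their theorem (Theorem 1). The original proof compares each report with the utility that the seller would earn if quality were known. It uses a sample-size lemma and three further lemmas. One shows that substantial exaggeration is eventually unprofitable, and one bounds all reports by the known-quality benchmark. The last proves individual rationality and then compares the near-truthful report with the benchmark over three ranges of the rival score. We replace these three lemmas by one chain of inequalities, display (4) below. The known-quality benchmark, the three ranges, the unprofitability of exaggeration and the separate proof of individual rationality are no longer needed.

Second, the chain gives an explicit finite-sample bound whenever the near-truthful report is feasible (Proposition 2). Beyond feasibility, the original proof takes the sample size large at two further points, and ours does not.

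Third, the same proof applies when the estimation error decays as $n^{-\rho}$ with $0<\rho<1$ and the purchased quantity is adjusted accordingly (Corollary 3).

### 1.2 Related work

The closest work is HWB, which contains the only earlier proof of Theorem 1 that we know. The mechanism, the theorem and the form of the near-truthful report are theirs. So are the lower bound on the sample size and the idea of separating large exaggerations from other claims. The quantity $g$ in (3) also occurs in their verification of individual rationality. Our change is to measure every report against $\max\{g,0\}$.

The underlying principle is due to Vickrey (1961): a break-even bid in a second-price auction earns the positive part of the profit from winning. Che (1993) and Asker and Cantillon (2008) carry this principle over to scoring auctions, and Porter et al. (2008) study payments contingent on an uncertain success. Recent work on data markets considers other ways to establish quality, including free samples (Ananthakrishnan et al., 2026) and interactive audits (Azar et al., 2026). Our proofs invoke no result from any of these papers.

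## 2 Problem set-up

We recall the model of HWB, beginning with the auction (Section 2.1) and then turning to the test (Section 2.2).

### 2.1 Buyer-Seller Interaction

Each seller has a private type $(c,V)$, where $c$ is the cost of one sample and $V$ is the inverse quality of the data. Purchasing $n$ samples gives estimation error $V/n$, which the buyer weights by a parameter $\beta>0$. A participating seller submits a report $a=(p,W)$, consisting of a price $p$ and a claimed inverse quality $W$.

**Assumption 1.** Types and reports lie in $\mathcal A=[\underline c,\overline c]\times[\underline V,\overline V]$, where $0<\underline c<\overline c<\infty$ and $0<\underline V<\overline V<\infty$.

Put $\underline s=\underline c\,\underline V$, and let $\overline s\ge\overline c\,\overline V$ be a fixed upper bound on the scores defined below.

> **Mechanism** (HWB, Mechanism 2).
> 1. **Selection.** The report $(p,W)$ has score $pW$. The lowest score wins, with a fixed rule for ties.
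> 2. **Contract.** Let $s$ be the lowest score among the other participants, or $\overline s$ if there are none. The winner supplies $n=W\sqrt{\beta/s}$ samples at unit price $s/W$.
> 3. **Verification.** The buyer computes an estimate $\widehat V$ from these samples and pays only if $\widehat V\le W$. The winner bears the cost $cn$ in either case.

Fix a seller and the reports of the others. This determines the lowest rival score $s\in[\underline s,\overline s]$. Let $U(a)$ be the seller's utility under report $a$, divided by $\sqrt\beta$. Then $U(a)=0$ if $a$ loses, and

$$
U(a)=\frac{s\,\mathbf 1\{\widehat V\le W\}-cW}{\sqrt s}\qquad\text{if $a$ wins.}\tag{1}
$$

### 2.2 Verification Test

**Assumption 2.** There are functions $\zeta_n(\delta)$, nonincreasing in $n$ and in $\delta$, such that

$$
\mathbb P\big[\,|\widehat V-V|\ge\delta \;\big|\; V,n\,\big]\le\zeta_n(\delta)\qquad\text{for all }\delta>0,
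$$

and $\zeta_n(\delta)\to0$ as $n\to\infty$ for each fixed $\delta>0$.

Like HWB, we do not round the sample size. An envelope given only at integers may be read as $\min\{1,\zeta_{\lfloor n\rfloor}\}$, with $\zeta_0=1$.

Since $W\ge\underline V$ and $s\le\overline s$, every winning report leads to a sample size

$$
n\ \ge\ N:=\underline V\sqrt{\beta/\overline s}.\tag{2}
$$

## 3 Main Results

In this section we state the theorem of HWB (Section 3.1) and the finite-sample bound from which we derive it (Section 3.2). All expectations are over the randomness of $\widehat V$.

### 3.1 Asymptotically Truthful Reporting Incentives

Fix a sequence $\beta_k\to\infty$. Write $U_k$ and $N_k$ for $U$ and $N$ at $\beta=\beta_k$, so that $N_k\to\infty$.

**Theorem 1** (HWB, Theorem 3). *Under Assumptions 1 and 2, there are sequences $\tau_k,\lambda_k,\epsilon_k\to0$ with the following property. Consider any seller whose type satisfies $c<\overline c$ and $V<\overline V$. For all sufficiently large $k$, the report*

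$$
a_k^\dagger=\Big(\frac{c}{1-\lambda_k},\;V+\tau_k\Big)
$$

*lies in $\mathcal A$ and, against every profile of the other sellers' reports, satisfies*

*(a) $\mathbb E[U_k(a_k^\dagger)]\ge0$, and*

*(b) $\sup_{a\in\mathcal A}\mathbb E[U_k(a)]-\mathbb E[U_k(a_k^\dagger)]\le\epsilon_k$.*

See Appendix B.2 for the proof. It works for any vanishing sequences $\tau_k>0$ and $\lambda_k\ge\zeta_{N_k}(\tau_k)$, including those constructed by HWB, and gives $\epsilon_k=O(\tau_k+\lambda_k)$.

### 3.2 Finite-Sample Incentive Bound

**Proposition 2.** *Suppose that Assumptions 1 and 2 hold. Fix $\beta>0$, and let $\tau>0$ and $\lambda\in[0,1)$ satisfy $\zeta_N(\tau)\le\lambda$. Consider a seller of type $(c,V)$ for whom $a^\dagger=\big(c/(1-\lambda),\,V+\tau\big)$ lies in $\mathcal A$. Then, for every lowest rival score $s$,*

$$
\mathbb E[U(a^\dagger)]\ge0
\qquad\text{and}\qquad
\sup_{a\in\mathcal A}\mathbb E[U(a)]-\mathbb E[U(a^\dagger)]\le\frac{\lambda s+2c\tau}{\sqrt s}.
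$$

See Appendix B.1 for the proof.

To see the idea, imagine a pessimistic seller who claims $V+\tau$ and expects to go unpaid with probability exactly $\lambda$. Apart from the factor $1/\sqrt s$, this seller values winning at

$$
g:=(1-\lambda)s-c(V+\tau).\tag{3}
$$

The score of $a^\dagger$ is exactly the value of $s$ at which $g$ changes sign. As in any second-price auction, the pessimist therefore earns $g_+=\max\{g,0\}$. The actual seller earns at least as much, and no report earns much more. In terms of $u(a):=\sqrt s\,\mathbb E[U(a)]$,

$$
g_+\ \le\ u(a^\dagger)\ \le\ \sup_{a\in\mathcal A}u(a)\ \le\ g_++\lambda s+2c\tau.\tag{4}
$$

Both claims of Proposition 2 can be read off this chain.

**Remark.** The rate obtained by HWB is preserved. Suppose that $\zeta_n(\delta)\le Ce^{-C'n\delta^2}$ for all small $\delta$, with constants $C,C'>0$. Taking $\delta=\sqrt{\log N_k/(C'N_k)}$ in (5) below shows that $\tau_k$, $\lambda_k$ and $\epsilon_k$ are all $O\big(\sqrt{\log N_k/N_k}\big)$.

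## 4 Discussion

The proof is short because of the point of comparison. The known-quality benchmark changes from zero to positive at $s=cV$, whereas $a^\dagger$ starts to win at a slightly larger score. Comparing the two requires separate treatment of the scores below, between and above these thresholds. The threshold of $g_+$ coincides with that of $a^\dagger$, so this case analysis does not arise. Moreover, an exaggerated claim need only be shown to earn little, which spares us from proving that it is unprofitable.

Like the original theorem, our results say that one near-truthful report is approximately optimal. They do not say that all optimal reports are near the truth, and they exclude types on the upper boundary, for which $a^\dagger$ can be infeasible.

## Appendix A. Extension to Non-Root-$n$ Losses

Suppose that the estimation error is $(V/n)^\rho$ for some $\rho\in(0,1)$, and put $\gamma=1/(1+\rho)$. Following Section S1 of HWB, change the purchased quantity to $n=W(\beta\rho/s)^\gamma$ and normalize utility by $\beta^\gamma$. Selection, unit price and verification stay the same. HWB expect their theorem to persist in this setting, and it does.

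**Corollary 3.** *Under Assumptions 1 and 2, Theorem 1 holds for this modified mechanism, with $N_k=\underline V(\beta_k\rho/\overline s)^\gamma$ and $\epsilon_k=(\rho/\underline s)^\gamma(\overline s\lambda_k+2\overline c\tau_k)$.*

See Appendix B.3 for the proof.

## Appendix B. Proof of Theorems and Propositions

### B.1 Proof of Proposition 2

It suffices to prove the two outer inequalities in (4). By (1), a losing report has $u=0$, and a winning report with claim $W$ has

$$
u=s\,\mathbb P[\widehat V\le W]-cW.
$$

Whichever report wins, (2) and Assumption 2 give $\mathbb P[\,|\widehat V-V|\ge\tau\,]\le\zeta_N(\tau)\le\lambda$.

*Lower bound.* The score of $a^\dagger$ is $c(V+\tau)/(1-\lambda)=s-g/(1-\lambda)$. If $a^\dagger$ loses, then $g\le0$ and $u(a^\dagger)=0$. If it wins, then $g\ge0$ and it passes with probability at least $1-\lambda$, so $u(a^\dagger)\ge g$. Thus $u(a^\dagger)\ge g_+$, however ties are broken.

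*Upper bound.* A winning claim $W\le V-\tau$ passes with probability at most $\lambda$, so it earns at most $\lambda s$. A winning claim $W>V-\tau$ earns at most $s-c(V-\tau)=g+\lambda s+2c\tau$. A losing report earns $0$. Each of these is at most $g_++\lambda s+2c\tau$. ∎

### B.2 Proof of Theorem 1

Choose $\tau_k>0$ to minimize $\delta+\zeta_{N_k}(\delta)$ over $\delta>0$ to within $1/N_k$, and set $\lambda_k=\zeta_{N_k}(\tau_k)$. Then

$$
\tau_k+\lambda_k\ \le\ \delta+\zeta_{N_k}(\delta)+1/N_k\qquad\text{for every }\delta>0.\tag{5}
$$

Letting $k\to\infty$ and then $\delta\to0$ shows that $\tau_k,\lambda_k\to0$. Since $c<\overline c$ and $V<\overline V$, we have $\lambda_k<1$ and $a_k^\dagger\in\mathcal A$ for all large $k$, regardless of the other sellers' reports. Proposition 2 now gives (a) and (b) with

$$
\epsilon_k=\frac{\overline s\lambda_k+2\overline c\tau_k}{\sqrt{\underline s}}\ \to\ 0.\qquad∎
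$$

### B.3 Proof of Corollary 3

Every winner supplies at least $N_k=\underline V(\beta_k\rho/\overline s)^\gamma\to\infty$ samples and has normalized utility $(\rho/s)^\gamma\big(s\,\mathbf 1\{\widehat V\le W\}-cW\big)$. Hence $u(a):=(s/\rho)^\gamma\,\mathbb E[U(a)]$ is given by the same formula as in Appendix B.1, and (4) holds unchanged. Choose $\tau_k$ and $\lambda_k$ as in Appendix B.2. Multiplying (4) by $(\rho/s)^\gamma\le(\rho/\underline s)^\gamma$ gives (a) and (b) with the stated $\epsilon_k$. ∎
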